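# Approximation Schemes on the Standard Simplex: Convexity or the Regular Grid

Claude

*Autonomous unpublished manuscript*

**Abstract** We classify the objective functions that admit a polynomial-time approximation scheme (PTAS) on the standard simplex, among all classes generated from a family of continuous functions by nonnegative combinations and affine substitutions. Errors are measured relative to the range of the objective. The criterion is one linear inequality between finite differences. If it holds, the error of the regular grid decays like a power of the denominator, uniformly in the dimension, and we identify the exponent. If it fails, every grid has worst-case relative error one. Assuming the Exponential Time Hypothesis and polynomial-time evaluation of the family, a PTAS exists if and only if the inequality holds or all members are convex. Under the same assumptions, if weights of both signs are allowed, a PTAS exists only for polynomials of bounded degree.

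**Keywords** Regular grid · standard simplex · approximation scheme · dichotomy · higher-order convexity

## 1 Introduction

### 1.1 Motivations and Paper Organization

Consider the standard simplex and its regular grid with denominator $r$,

$$\Delta^n=\Big\{x\in\mathbb R^n_+:\ \sum_i x_i=1\Big\},\qquad \Delta^n_r=\{x\in\Delta^n:\ rx\in\mathbb N^n\}.$$

Since the grid has at most $n^r$ points, searching it gives a PTAS whenever its error tends to zero uniformly in $n$. This was proved for quadratic objectives in [3,18] and for polynomials of fixed degree in [10]; see also [11]. Classes defined by Lipschitz and smoothness bounds were treated in [9], and quasi-polynomial schemes for polynomials on subsets of the simplex were recently given in [2].

De Klerk [8] posed the problem of classifying the classes of functions that allow a PTAS. Bomze, Gollowitzer and Yıldırım [4] returned to it after computing how far a point of the simplex can be from the grid. They found that, for $n>2r$, the largest $\ell^1$-distance is $2(1-r/n)$, which tends to the diameter of the simplex. So the grid can fail completely, even for a convex objective such as $\|x-\frac1n e\|_1$, where $e$ is the vector of all ones. This leaves three questions. When does the grid fail? Can it fail only partially? When it fails and convexity is absent, can another algorithm succeed?

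We answer these questions for classes closed under addition, positive scaling and affine substitution. As in the theory of valued constraint satisfaction [20], we describe such a class by generators. Let $\Gamma$ be an arbitrary nonempty family of continuous functions $f:K_f\to\mathbb R$, where each $K_f$ is a rational polytope of any dimension. An *instance* is a function

$$F(x)=\sum_{j=1}^m w_j\,f_j(A_jx),\qquad x\in\Delta^n, \tag{1}$$

with $f_j\in\Gamma$, rational weights $w_j\ge0$, and rational matrices $A_j$ whose columns lie in $K_{f_j}$. Write $F^*$ and $F_r^*$ for the minima of $F$ over $\Delta^n$ and $\Delta^n_r$, and put $\operatorname{span}(F)=\max F-F^*$. As in [3,10], we measure errors relative to this range. The worst-case error of the grid is

$$\rho_r(\Gamma)=\sup\frac{F_r^*-F^*}{\operatorname{span}(F)}\in[0,1],$$

where the supremum is over all nonconstant instances in all dimensions (and $\sup\emptyset=0$).

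Our criterion uses the finite differences

$$D^qf(x,y)=\sum_{i=0}^q(-1)^i\binom qi f\Big(x+\frac iq(y-x)\Big).$$

We call $\Gamma$ *tame* if there are an even $q\ge2$ and numbers $0\le\theta<t<1$ such that

$$D^qf\big(x,\,x+t(y-x)\big)\le\theta\,D^qf(x,y)\qquad\text{for all }f\in\Gamma\text{ and }x,y\in K_f. \tag{2}$$

We say that $\Gamma$ is tame *of exponent* $\alpha\in(0,1]$ if this is possible with $\theta<t^{1+\alpha}$. Every tame family has such an exponent, and $\alpha(\Gamma)$ denotes their supremum. The choice $\theta=0$ covers concave functions and polynomials of degree less than $q$. More generally, it covers all functions that are concave of higher order, in the sense of Popoviciu [19], along every segment: those with $D^qf\le0$.

The grid obeys a zero–one law. If $\Gamma$ is not tame, then $\rho_r(\Gamma)=1$ for every $r$. If $\Gamma$ is tame, then $\rho_r(\Gamma)=r^{-\alpha(\Gamma)+o(1)}$, unless all members are concave, in which case $\rho_r(\Gamma)=0$. These statements are unconditional.

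Our main result (Theorem 4) assumes the Exponential Time Hypothesis (ETH) and that the members of $\Gamma$ can be evaluated in polynomial time. It states that **the instances (1) admit a PTAS if and only if $\Gamma$ is tame or consists of convex functions.** In all other cases, an absolute constant $\varepsilon_0>0$ is out of reach as a relative error in polynomial time. Thus the ellipsoid method and grid search together cover every class of this kind that has a PTAS. No differentiability is assumed, and $\Gamma$ may be infinite.

The paper is organized as follows. Section 2 gives a rounding rule for tame families. Section 3 describes the univariate functions that a family generates, and Section 4 derives the zero–one law. Section 5 proves the lower bounds for arbitrary algorithms. Section 6 contains the classification and its consequences for polynomials, power functions and entropy.

### 1.2 Notation

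We write $[k:m]=\{k,\dots,m\}$, and $e_i$ for the $i$-th unit vector. The space of univariate polynomials of degree at most $k$ is $\Pi_k$.

Let $\mathcal C_n$ be the uniform closure of the functions $F+c$, where $F$ is an instance on $\Delta^n$ and $c\in\mathbb R$. It is a closed convex cone. By uniform continuity, these cones are closed under composition with all affine maps between simplices. We identify $\mathcal C_2$ with a cone $\mathcal H\subseteq C[0,1]$, and use three facts throughout.

- If $F$ belongs to $\Gamma$ or to some $\mathcal C_n$, then every restriction $u\mapsto F(x+u(y-x))$ belongs to $\mathcal H$.
- If $h\in\mathcal H$ and $\ell:\Delta^n\to[0,1]$ is affine, then $h\circ\ell\in\mathcal C_n$.
- Every $F\in\mathcal C_n$ is a uniform limit of smooth ($C^\infty$) members of $\mathcal C_n$ with no larger span. Indeed, take $\mathbb E\,F((1-\eta)x+\eta Z)$ with $\eta\searrow0$, where $Z$ has a smooth density supported in the relative interior of $\Delta^n$.

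The value $\rho_r(\Gamma)$ does not change if instances are replaced by members of the cones $\mathcal C_n$. Since (2) is linear in $f$, it is equivalent to

$$D^qh(0,t)\le\theta\,D^qh(0,1)\qquad\text{for all }h\in\mathcal H. \tag{3}$$

For even $q$, let $B_q\ge0$ be the $q$-fold convolution of the indicator function of $[0,1/q]$. Then $B_q(v)=v^{q-1}/(q-1)!$ on $[0,1/q]$, and every smooth $h$ satisfies

$$D^qh(0,1)=\int_0^1B_q(v)\,h^{(q)}(v)\,dv. \tag{4}$$

## 2 The Rounding Rule for Tame Families

We first turn (3) into a one-sided curvature bound, similar to the one used in Frank–Wolfe methods [7]. The argument is a one-sided version of the proof of Marchaud's inequality [12, Chap. 2].

**Lemma 1** *Let $\Gamma$ be tame of exponent $\alpha$. There is a constant $C$, depending only on $q,t,\theta,\alpha$, such that every smooth $h\in\mathcal H$ satisfies*

$$h(0)\le h(v)-v\,h'(v)+C\,v^{1+\alpha}\operatorname{span}(h),\qquad 0<v\le\tfrac12 .$$

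*Proof* Let $\mathcal H_1=\{h\in\mathcal H:\operatorname{span}(h)\le1\}$. For $j\ge2$ and $0<u\le1/j$, put

$$\omega_j(u)=\sup_{h\in\mathcal H_1}D^jh(0,ju)\in[0,2^j].$$

Choose a non-integer $\beta\in(1+\alpha,3)$ with $\theta\le t^\beta$. Write $v\in(0,1]$ as $v=t^kv'$ with $t<v'\le1$. Applying (3) $k$ times to rescalings of $h\in\mathcal H_1$ gives

$$D^qh(0,v)\le\theta^kD^qh(0,v')\le2^q(v/t)^\beta .$$

Hence $\omega_q(u)=O(u^\beta)$.

Now let $2\le j<q$ and $u\le1/(2j+2)$, and let $E$ be the shift by $u$. We have

$$2^j(1-E)^j=(1-E^2)^j+R(E)(1-E)^{j+1},\qquad R(E)=\sum_{i=0}^{j-1}2^{j-1-i}(1+E)^i .$$

The polynomial $R$ has degree $j-1$ and nonnegative coefficients with sum $j2^{j-1}$. For $l\le j-1$, the function $w\mapsto h(lu+w/2)$ lies in $\mathcal H_1$. Therefore $(E^l(1-E)^{j+1}h)(0)\le\omega_{j+1}(2u)$, and

$$\omega_j(u)\le2^{-j}\omega_j(2u)+\tfrac j2\,\omega_{j+1}(2u).$$

Iterate this inequality until the argument exceeds $1/(2j+2)$. Summing the resulting geometric series, we see that $\omega_{j+1}(u)=O(u^\beta)$ implies $\omega_j(u)=O(u^{\min\{\beta,j\}})$. Descending from $q$ to $2$ gives $\omega_2(u)\le C_1u^{1+\alpha}$.

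Finally, let $h\in\mathcal H_1$ be smooth and put $d(u)=(h(v)-h(v-u))/u$ for $0<u\le v\le\frac12$. Using the function $w\mapsto h(v-u+w/2)$, we get

$$d(u/2)-d(u)=\frac{h(v-u)-2h(v-u/2)+h(v)}u\le\frac{\omega_2(u)}u\le C_1u^\alpha .$$

Summation over $u=v,v/2,v/4,\dots$ yields $h'(v)-d(v)\le Cv^\alpha$. The claim follows on multiplying by $v$. □

The rounding rule of [4] moves to a nearest grid point. Ours lowers the denominator one step at a time. For $y\in\Delta^n_{m+1}$ and $y_i>0$, let

$$y^{(i)}=\frac{(m+1)y-e_i}{m}\in\Delta^n_m .$$

The rule replaces $y$ by the point $y^{(i)}$ with the smallest objective value. We analyze it using multinomial sampling, as in [9,11,18].

**Theorem 1** *Let $\Gamma$ be tame of exponent $\alpha$, and let $C$ be as in Lemma 1. For all $F\in\mathcal C_n$, $m\ge1$ and $y\in\Delta^n_{m+1}$,*

$$\sum_{i:\,y_i>0}y_i\,F(y^{(i)})\le F(y)+\frac{C}{(m+1)^{1+\alpha}}\operatorname{span}(F). \tag{5}$$

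*Consequently, $\rho_r(\Gamma)\le(C/\alpha)\,r^{-\alpha}$ for all $r\ge1$.*

*Proof* We may assume that $F$ is smooth with span at most one. Put $v=1/(m+1)$ and $h_i(u)=F((1-u)y^{(i)}+ue_i)$. Then

$$h_i(0)=F(y^{(i)}),\qquad h_i(v)=F(y),\qquad h_i'(v)=\frac{\nabla F(y)^\top(e_i-y)}{1-v}.$$

Since $\sum_iy_i(e_i-y)=0$, averaging Lemma 1 with weights $y_i$ gives (5).

Let $Y_m\in\Delta^n_m$ be the mean of the first $m$ terms of a sequence of independent random vertices, each having a minimizer of $F$ as its expectation. Given $Y_{m+1}=y$, we have $Y_m=y^{(i)}$ with probability $y_i$. Hence

$$\mathbb EF(Y_m)\le\mathbb EF(Y_{m+1})+C(m+1)^{-1-\alpha}.$$

By the law of large numbers, $\mathbb EF(Y_m)\to F^*$. Summing over $m\ge r$, we obtain $F_r^*\le\mathbb EF(Y_r)\le F^*+(C/\alpha)r^{-\alpha}$. □

## 3 The Cone of Univariate Restrictions

We next show that $\mathcal H$ can take only a few forms. Extracting monomials by smoothing and differentiation is the technique of the density theorem of Leshno, Lin, Pinkus and Schocken [16]. Here we must also keep track of signs.

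**Lemma 2** *At least one of the following holds.*

1. *For some even $q$, we have $D^qh(0,1)\le0$ for all $h\in\mathcal H$. In this case $\Gamma$ is tame of exponent $1$.*
2. *For some even $q$, we have $\Pi_{q-1}\subseteq\mathcal H$, and $h^{(q)}\ge0$ for all smooth $h\in\mathcal H$.*
3. *$\mathcal H=C[0,1]$.*

*Moreover, if $\Gamma$ has a nonconcave member, then $\mathcal H$ contains $\Pi_1$ and $u^2$. If $\Gamma$ has a nonconvex member, then $\mathcal H$ contains $\Pi_1$ and $-u^2$.*

*Proof* Suppose that $\Pi_{k-1}\subseteq\mathcal H$, that $h\in\mathcal H$ is smooth, and that $0<a<1$. Subtract from $h(a+\lambda u)$ its Taylor polynomial of degree $k-1$ at $u=0$, divide by $\lambda^k$, and let $\lambda\searrow0$. This shows

$$h^{(k)}(a)\,u^k\in\mathcal H. \tag{6}$$

If case 3 fails, then by the Weierstrass theorem there is a least $k\ge1$ with $\Pi_k\not\subseteq\mathcal H$. The functions $u^k$ and $-u^k$ do not both belong to $\mathcal H$. By (6), the $k$-th derivatives of the smooth members of $\mathcal H$ are either all nonnegative or all nonpositive.

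If $k$ is odd, the reflection $h(1-u)$ shows that these derivatives vanish, so case 1 holds with $q=k+1$. If $k$ is even, then (4) gives case 1 or case 2 with $q=k$. In case 1, inequality (3) holds with $\theta=0$ and any $t$.

If $\Gamma$ has a nonconcave member, then $h''(a)>0$ for some smooth $h\in\mathcal H$ and some $a\in(0,1)$. This $h$ is nonconstant, so (6) with $k=1$ and reflection give $\Pi_1\subseteq\mathcal H$. Then (6) with $k=2$ gives $u^2\in\mathcal H$. The nonconvex case is analogous. □

For the rest of this section, assume that $\Gamma$ has a nonconcave member. Let $\mathcal K$ be the set of smooth convex $h\in\mathcal H$ with $h(0)=h'(0)=0$ and $h'(1)=1$. Define

$$\sigma(\tau)=\sup_{h\in\mathcal K}h'(\tau),\qquad0<\tau\le1 .$$

As $u^2/2\in\mathcal K$, we have $\tau\le\sigma(\tau)\le1$. As $\Pi_1\subseteq\mathcal H$, every smooth convex $g\in\mathcal H$ satisfies

$$g'(\tau)-g'(0)\le\sigma(\tau)\big(g'(1)-g'(0)\big). \tag{7}$$

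Applying (7) to $g(u)=h(\tau'u)$ shows that $\sigma(\tau\tau')\le\sigma(\tau)\sigma(\tau')$.

**Lemma 3** *If $\sigma(\tau)<\tau^\alpha$ for some $\tau\in(0,1)$ and $\alpha\in(0,1]$, then $\Gamma$ is tame of exponent $\alpha$.*

*Proof* In case 1 of Lemma 2 there is nothing to prove. Case 3 is impossible, because it implies $\sigma\equiv1$. In case 2, let $h\in\mathcal H$ be smooth and set

$$g(u)=\int_{u/q}^{1/q}\frac{(w-u/q)^{q-1}}{(q-1)!}\,h^{(q)}(w)\,dw .$$

By Taylor's formula, and because $q$ is even, $g(u)-h(u/q)\in\Pi_{q-1}$. Hence $g\in\mathcal H$. The function $g$ is smooth, nonnegative and convex, with $g'(1)=0$. By (4), $g(0)\le D^qh(0,1)$.

Put $S=-g'(0)$. Inequality (7) gives $-g'(\tau)\ge(1-\sigma(\tau))S$. By convexity,

$$D^qh(0,1)\ge g(0)\ge g(\tau)-\tau g'(\tau)\ge\tau(1-\sigma(\tau))\,S .$$

Again by (7), on an interval $[0,v]$ the function $g$ differs from its tangent at $0$ by at most $v\sigma(v)S$. Therefore

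$$D^qh(0,v/q)=D^qg(0,v)\le2^qv\,\sigma(v)\,S\le C_2\,v\,\sigma(v)\,D^qh(0,1),$$

where $C_2=2^q/(\tau(1-\sigma(\tau)))$. This inequality extends to all $h\in\mathcal H$ by density.

Taking $v=\tau^k$, we obtain (3) with $t=\tau^k/q$ and $\theta=C_2\tau^k\sigma(\tau)^k$. For large $k$ we have $\theta<t^{1+\alpha}$. □

## 4 The Exact Order of the Grid Error

If all members of $\Gamma$ are concave, then $\Gamma$ is tame and a vertex is optimal, so $\rho_r(\Gamma)=0$. The next theorem covers all other families.

**Theorem 2** *Suppose that $\Gamma$ has a nonconcave member.*

*(a) If $\Gamma$ is not tame, then $\sigma\equiv1$, and $\rho_r(\Gamma)=1$ for every $r\ge1$.*

*(b) If $\Gamma$ is tame, then $\frac14r^{-\alpha(\Gamma)}\le\rho_r(\Gamma)\le r^{-\alpha(\Gamma)+o(1)}$ as $r\to\infty$.*

*Proof* For $h\in\mathcal K$, consider $F(x)=\sum_ih(x_i)\in\mathcal C_n$. The ratio $h(u)/u$ is nondecreasing with values in $[0,1]$, so $0\le F\le1$. Every nonzero coordinate of a grid point is at least $1/r$. Hence, for $0<\tau<1$,

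$$F_r^*\ge r\,h(1/r)\ge(1-\tau)\,h'(\tau/r).$$

On the other hand, $F^*\le n\,h(1/n)\to h'(0)=0$ as $n\to\infty$. It follows that

$$\rho_r(\Gamma)\ge(1-\tau)\,\sigma(\tau/r). \tag{8}$$

If $\Gamma$ is not tame, Lemma 3 gives $\sigma(\tau)\ge\tau^\alpha$ for every $\alpha\in(0,1]$. Thus $\sigma\equiv1$, and (a) follows from (8) as $\tau\searrow0$.

If $\Gamma$ is tame, then $\sigma(\tau)\ge\tau^{\alpha(\Gamma)}$. For $\alpha(\Gamma)=1$ this is the bound $\sigma(\tau)\ge\tau$. Otherwise it follows from Lemma 3 on letting $\alpha\searrow\alpha(\Gamma)$. Now (8) with $\tau=\frac12$ gives the lower bound in (b), and Theorem 1 gives the upper bound. □

In particular, if one grid guarantees any relative error smaller than one, then the errors of the grids tend to zero at a polynomial rate.

## 5 Lower Bounds for Arbitrary Algorithms

From now on, the members of $\Gamma$ have binary names, and an instance is given by listing the names, weights and matrices in (1). An *$\varepsilon$-approximation algorithm* is a deterministic algorithm that receives an instance and a rational $\eta>0$, and returns a rational point $x\in\Delta^n$ with

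$$F(x)-F^*\le\varepsilon\operatorname{span}(F)+\eta .$$

The tolerance $\eta$ is written in binary and allows for inexact function values. Lower bounds for such algorithms also apply when $\eta=0$ is required. A PTAS provides a polynomial-time $\varepsilon$-approximation algorithm for each $\varepsilon>0$.

By the sparsification lemma [15], ETH implies that there is a $\lambda>0$ such that satisfiability of 3CNF formulas with at most $\nu$ variables and $\nu$ clauses cannot be decided in time $O(2^{\lambda\nu})$. We use the following result.

**PCP theorem of Guruswami, Lin, Ren, Sun and Wu** [14, Theorems 1.8 and 4.2]. *There is an absolute constant $c$ with the following property. For every fixed $k$ and all large $\nu$, such a formula can be converted into a list of $M\le k^{1+o(1)}$ tests. Each test reads $c$ positions of a word over the alphabet $\{0,1\}^b$, where $b\le\nu k^{-1+o(1)}$. The conversion takes time polynomial in $\nu$ and $2^b$. If the formula is satisfiable, some word passes all tests. Otherwise, every word fails at least half of them.*

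Here $o(1)$ refers to $k\to\infty$, and there is one test for each outcome of the verifier's coins. By repeating the list, we may assume $M\ge k$.

The reduction has two ingredients. The first is a convex function whose slope rises substantially between two prescribed scales.

**Lemma 4** *If $\Gamma$ is not tame, then for every integer $s\ge3$ there is an $h\in\mathcal K$ with $h'(1/s)-h'(1/s^2)\ge\frac14$.*

*Proof* Since $\sigma\equiv1$, some $g\in\mathcal K$ has $g'(1/s)>\frac12$. For $j\ge0$, put $m_j=g'(s^{-j})-g'(s^{-j-1})\ge0$. Then $\sum_jm_j=1$ and $m_0<\frac12$.

Smoothness gives $m_j=O(s^{-j})$, so $2^jm_j$ attains its maximum at some index $J$. If $J=0$, then $1=\sum_jm_j\le2m_0<1$, a contradiction. Thus $J\ge1$. With $a=s^{1-J}$, we have

$$0<g'(a)=\sum_{j\ge J-1}m_j\le4m_J .$$

The function $h(u)=g(au)/(a\,g'(a))$ has the required property. □

The second ingredient is a quadratic form that, for an unsatisfiable formula, is large at all sufficiently spread-out points. Its construction is a variant of birthday repetition [1,5], with a small random family of subsets as in [6].

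Fix a large integer $L$, and apply the PCP theorem with $k=L^5$. Then $M\ge L^5$ and $bM\le\nu L^{o(1)}$. Put

$$\delta=\frac1{80c},\qquad\kappa=\frac1{64c},\qquad s=\frac{4L^2}{\delta},\qquad N=s^2 .$$

Each test has $c$ *slots*, one for each position it reads. Choose a uniformly random slot, and let $j$ be its test and $v$ its position. Then choose a uniformly random slot among those reading $v$, and let $j'$ be its test. Both $j$ and $j'$ are uniform on $[1:M]$. Below, $\mathbb E$ refers to the triple $(j,j',v)$.

We need sets $T_1,\dots,T_N\subseteq[1:M]$ such that the functions $\xi_i=L\,\mathbf 1_{T_i}$ satisfy, for all $i\ne i'$,

$$\mathbb E\,\xi_i(j)\le2,\qquad\mathbb E\,(\xi_i(j)-1)(\xi_{i'}(j)-1)\le\delta,\qquad\mathbb E\,\xi_i(j)\xi_{i'}(j')\le2 . \tag{9}$$

Put each test into each set independently with probability $1/L$. The three quantities in (9) then have means $1$, $0$ and $1$. Each depends on at most $2M$ independent choices, and changing one choice changes it by at most $L^2/M$. By the bounded differences inequality [17], each condition fails with probability at most $\exp(-\delta^2M/L^4)\le\exp(-\delta^2L)$. There are only $O(L^8)$ conditions, so suitable sets exist for large $L$. Since $M$ and $N$ are bounded in terms of $L$, exhaustive search finds them.

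Introduce one coordinate $x_{i,a}$ for every $i\in[1:N]$ and every assignment $a$ of symbols to the positions read by the tests in $T_i$ that passes all these tests. We may assume that each $T_i$, and each single test, has a passing assignment, since otherwise the formula is unsatisfiable. By (9), $|T_i|\le2M/L$, so the number of coordinates is

$$n\le N\,2^{2cbM/L}. \tag{10}$$

For $x\in\Delta^n$, define

$$z_i=\sum_ax_{i,a},\qquad\mu(x)=\sum_{i:\,z_i>2/s}z_i ,$$

$$Q(x)=\sum_{i\ne i'}\sum_{a,a'}x_{i,a}\,x_{i',a'}\ \mathbb E\big[\xi_i(j)\,\xi_{i'}(j')\,\mathbf 1\{a(v)\ne a'(v)\}\big].$$

The symbols $a(v)$ and $a'(v)$ are defined whenever $\xi_i(j)\xi_{i'}(j')\neq0$. By (9), $0\le Q\le2$.

**Lemma 5** *If the formula is satisfiable, some $x\in\Delta^n$ has $z_1=\dots=z_N=1/N$ and $Q(x)=0$. Otherwise, $Q(x)\ge\kappa$ for every $x\in\Delta^n$ with $\mu(x)\le\frac12$.*

*Proof* For the first claim, give weight $1/N$ to each of the $N$ restrictions of a word that passes all tests.

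For the second claim, set the blocks with $z_i>2/s$ to zero and renormalize. The resulting point $\bar x$ satisfies $\bar x\le2x$, so $Q(x)\ge Q(\bar x)/4$. Its block sums $\bar z_i$ are at most $4/s$, and hence

$$L^2\sum_i\bar z_i^{\,2}\le\delta. \tag{11}$$

Put $Z_j=\sum_i\bar z_i\xi_i(j)$. From (9) and (11) we get $\mathbb E(Z_j-1)^2\le2\delta$. Thus $Z_j<\frac12$ with probability at most $8\delta$.

Define a distribution $\pi_j$ on the passing assignments of test $j$ as follows. Choose $(i,a)$ with probability $\bar x_{i,a}\xi_i(j)/Z_j$, and restrict $a$ to the positions of the test. If $Z_j=0$, use any passing assignment. Let $d(j,j',v)$ be the probability that independent samples from $\pi_j$ and $\pi_{j'}$ disagree at $v$.

We claim that $\mathbb E\,d\ge1/(2c)$. Construct a random word by letting each position choose a random slot that reads it, and take its symbol from a sample for that slot's test. Then $\mathbb E\,d$ is the probability that this word disagrees, at a uniformly random slot, with an independent sample for the test of that slot. The word fails at least half of the tests. For each failed test, the sample passes, so the two disagree in at least one of the $c$ slots. This proves the claim.

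Expanding $\mathbb E[Z_jZ_{j'}d]$ gives $Q(\bar x)$ together with the terms $i=i'$, which contribute at most $\delta$ by (11). Therefore

$$Q(\bar x)\ge\mathbb E[Z_jZ_{j'}d]-\delta\ge\frac14\Big(\frac1{2c}-16\delta\Big)-\delta=\frac1{16c},$$

and $Q(x)\ge\kappa$. □

**Theorem 3** *Assume ETH. Suppose that $\Gamma$ has a nonconvex member and a nonconcave member, possibly the same.*

*(a) If an $\varepsilon$-approximation algorithm runs in time $O(\mathrm{size}^{\gamma})$ with $\gamma\ge1$, then $\gamma\ge\varepsilon^{-1/2+o(1)}$ as $\varepsilon\searrow0$.*

*(b) If $\Gamma$ is not tame, there is no polynomial-time $\varepsilon_0$-approximation algorithm for the absolute constant $\varepsilon_0=1/(1280c)$.*

*Proof* By Lemma 2, $\Pi_2\subseteq\mathcal H$. We first choose $\varphi\in\mathcal H$ and a number $\Lambda$ such that

$$\varphi\ge0,\qquad\varphi(1/N)=0,\qquad\varphi(u)\ge\frac u8\ \text{ for }u>\frac2s,\qquad P(x):=\sum_i\varphi(z_i)\le\Lambda\ \text{ on }\Delta^n. \tag{12}$$

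For (a), take $\varphi(u)=\frac s2(u-1/N)^2$ and $\Lambda=s$. For (b), take $h$ from Lemma 4 and put

$$\varphi(u)=h(u)-h(1/N)-h'(1/N)(u-1/N).$$

Then $0\le\varphi(u)\le|u-1/N|$, and $\varphi(u)\ge(u-1/s)/4$ for $u\ge1/s$. So (12) holds with $\Lambda=2$, independently of $L$.

Let $G=P+Q$. We approximate $G$ by an instance. For $\chi\in\{0,1\}^b$ and a position $v$ read by a test in $T_i$, put $y_{i,v,\chi}=\sum_a(-1)^{\chi^\top a(v)}x_{i,a}$. Orthogonality of characters gives

$$\sum_{a,a'}x_{i,a}x_{i',a'}\mathbf 1\{a(v)\ne a'(v)\}=z_iz_{i'}-2^{-b}\sum_\chi y_{i,v,\chi}\,y_{i',v,\chi}.$$

Write each product as $\ell\ell'=(\frac{\ell+\ell'}2)^2-(\frac{\ell-\ell'}2)^2$. Using (9), we obtain a representation

$$Q=\sum_lc_l\,\ell_l^2,\qquad\sum_l|c_l|\le8N^2 ,$$

where the linear forms $\ell_l$ have coefficients in $\{0,\pm\frac12,\pm1\}$. For fixed $L$ there are $O(2^b)$ terms. Each term is $|c_l|$ times one of the functions $\pm(2u-1)^2$, evaluated at $u=(1+\ell_l)/2\in[0,1]$.

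Choose instances on $\Delta^2$ that approximate $\varphi$, $(2u-1)^2$ and $-(2u-1)^2$ uniformly within $\kappa/(80N^2)$, up to additive constants. These three instances depend only on $\Gamma$ and $L$, so they can be built into the reduction. Substituting them yields an instance $F$ with

$$|F+\mathrm{const}-G|\le\kappa/8,\qquad\operatorname{span}(F)\le\Lambda+3 .$$

By (10), the size of $F$ and the time to construct it are $O(2^{\nu L^{-1+o(1)}})$. The implied constant depends on $\Gamma$ and $L$, but not on $\nu$.

Run an $\varepsilon$-approximation algorithm on $F$, with $\varepsilon\le\kappa/(4(\Lambda+3))$ and $\eta=\kappa/4$. Accept if its output satisfies $\mu(x)\le\frac12$ and $Q(x)<\kappa$. Both conditions can be checked exactly.

By Lemma 5, an unsatisfiable formula is never accepted. For a satisfiable formula, $\min G=0$, so the output satisfies $G(x)\le3\kappa/4$. Then $Q(x)<\kappa$, and (12) gives $\mu(x)\le8P(x)<\frac12$. The formula is therefore accepted.

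An algorithm with running time $O(\mathrm{size}^\gamma)$ thus decides satisfiability in time $O(2^{\gamma\nu L^{-1+o(1)}})$. Under ETH, this forces $\gamma\ge L^{1-o(1)}$. In (a), we have $\Lambda=320cL^2$, so we can take $L$ of order $\varepsilon^{-1/2}$. In (b), the value $\varepsilon_0=\kappa/20$ works for every large $L$, which excludes every $\gamma$. □

## 6 Approximation Considerations

Call $\Gamma$ *evaluable* if, given the name of $f\in\Gamma$, a rational point of $K_f$ and a rational $\eta>0$, the value of $f$ can be computed within $\eta$ in polynomial time.

**Theorem 4** *Let $\Gamma$ be evaluable, and assume ETH. The instances (1) admit a PTAS if and only if $\Gamma$ is tame or consists of convex functions. More precisely, exactly one of the following cases occurs.*

1. *All members are convex, or all are concave. Then a point with $F(x)-F^*\le\eta$ can be found in polynomial time.*
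2. *Case 1 fails and $\Gamma$ is tame, of exponent $\alpha$ say. Then grid search is a PTAS with $n^{O(\varepsilon^{-1/\alpha})}$ evaluations. The running time of every PTAS has exponent at least $\varepsilon^{-1/2+o(1)}$.*
3. *Case 1 fails and $\Gamma$ is not tame. Then no polynomial-time algorithm achieves relative error $\varepsilon_0$.*

*ETH is used only for the lower bounds, and evaluability only for the algorithms.*

*Proof* In the concave case, it suffices to evaluate $F$ at the vertices.

In the convex case, compute an integer $U\ge1$ that bounds $|F|$ at the vertices and the barycenter. Convexity gives $-2nU\le F\le U$. The set $\{(x,w):x\in\Delta^n,\ F(x)\le w\le3U\}$ is thus a convex body in its affine hull, with known inner and outer balls. Approximate evaluation provides a weak membership oracle for it. The ellipsoid method [13, Sect. 4.3] minimizes $w$ approximately in polynomial time, and a slight contraction of the output toward the center of the inner ball gives a point of the body.

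In case 2, choose $r\ge(C/(\alpha\varepsilon))^{1/\alpha}$, evaluate $F$ within $\eta/2$ on $\Delta^n_r$, and return the point with the smallest computed value. Theorem 1 bounds the error. The lower bounds in cases 2 and 3 are Theorem 3. □

The first consequence is a converse to the theorem of de Klerk, Laurent and Parrilo [10].

**Corollary 1** *Let $\Gamma$ be evaluable, assume ETH, and allow weights of both signs in (1). Then a PTAS exists if and only if $\Gamma$ consists of polynomials of bounded degree.*

*Proof* Replace $\Gamma$ by $\Gamma\cup(-\Gamma)$, so that $\mathcal H$ is a linear space. Polynomials of degree less than an even number $q$ satisfy (2) with $\theta=0$.

Conversely, suppose that a PTAS exists. If all members are convex, they are affine. Otherwise $\Gamma$ is tame. Case 3 of Lemma 2 would give $\sigma\equiv1$, so that (8) would contradict Theorem 1. In the other two cases, $\mathcal H=-\mathcal H$ forces $D^qf=0$ for all $f\in\Gamma$, with a common $q$. Every mollification of $f$ in the relative interior of $K_f$ then has vanishing $q$-th derivative in every direction, and so is a polynomial of degree less than $q$. The same holds for the limit $f$. □

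With nonnegative weights, the answer is richer. We illustrate this by deciding which of the usual regularization terms can be added to a polynomial objective.

**Corollary 2** *Fix $d\ge2$ and a rational $p>0$. Let $\Gamma$ consist of the rational polynomials of degree at most $d$ on the standard simplices, together with one function $\psi$ on $[0,1]$. Then the following holds.*

| $\psi(u)$ | $\rho_r(\Gamma)$ | PTAS |
|---|---|---|
| $-u\log u$; $\ u^p$ with $p<1$ or $p\ge2$; $\ -u^p$ with $p>1$ | $\Theta(1/r)$ | yes |
| $u^p$ with $1<p<2$ | $r^{1-p+o(1)}$ | yes |
| $u\log u$; $\ -u^p$ with $p<1$; $\ \lvert2u-1\rvert$ | $1$ | no, under ETH |

*Proof* Take an even $q>\max\{d,p\}$, so that $D^q$ annihilates the polynomials. If $\psi^{(q)}\le0$ on $(0,1]$, then (2) holds with $\theta=0$. This covers $-u\log u$, the powers $u^p$ with $p<1$, and $\pm u^p$ for integer $p$. It also covers $-u^p$ with $1<p<2$.

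In the remaining cases of the first two rows, either $\psi^{(q)}\le0$ again, or $\psi^{(q)}(u)$ is a positive multiple of $u^{p-q}$. In the latter case, combine (4) with

$$x+tv(y-x)\ge t\big(x+v(y-x)\big),\qquad x,y\in(0,1],\ v\in[0,1].$$

This gives (2) with $\theta=t^p$, and continuity extends it to $x,y\in[0,1]$. Hence $\Gamma$ is tame of exponent $1$ if $p>2$, and $\alpha(\Gamma)\ge p-1$ if $1<p<2$. The matching lower bounds come from Theorem 2(b) in the first row, and from the instance $\sum_ix_i^p$ in the second.

The first two functions of the last row are convex with $\psi'(0+)=-\infty$. Applying (7) to $g(u)=\psi(a+(1-a)u)$ and letting $a\searrow0$ gives $\sigma\equiv1$, so $\rho_r(\Gamma)=1$ by (8). For $|2u-1|$, use the instance $\|x-\frac1ne\|_1$. It has minimum $0$, span $2(1-1/n)$, and grid minimum at least $2(1-r/n)$. In all three cases $\Gamma$ is not tame, and Theorem 4 applies. □

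Thus entropy terms of one sign preserve the PTAS for polynomial optimization, while terms of the other sign destroy it under ETH. The last instance in the proof is the distance behind the $\ell^1$ result of [4]. By Theorem 2, the complete failure seen there occurs for every family that is not tame.

The classification depends on the closure properties built into (1). It does not cover classes defined by a fixed Lipschitz constant with absolute error, such as those in [9], because these are not closed under addition. We also do not know whether the running-time exponent $\varepsilon^{-1/\alpha}$ in case 2 of Theorem 4 is optimal among all algorithms.
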